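\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Quantum query bounds for high-precision Support Vector Machines and Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study support vector machines (SVM) and second-order cone programs (SOCP) with $m$ examples or constraints in dimension $n$, in the model where one quantum query returns one example or constraint. We prove that deciding linear separability of $m$ labelled points in $\{-1,0,1\}^n$ requires $\tOm(\min\{m,n\sqrt m\})$ queries. The previous lower bound for linear programming in this model was $\Omega(\sqrt{mn})$. The new bound rules out any polynomial saving in queries for exact solvers whenever $m\le n^2$. For additive error $\epsilon$ and data in $[-1,1]$, we prove the bound $\tOm(\min\{m,\,n\sqrt m,\,\sqrt{mn\log(1/\epsilon)}\})$, both for linear programs and for SVMs.

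We also give quantum speedups for sufficiently large $m$. A soft-margin SVM with at most $s$ support vectors can be trained exactly with $\tO(s\sqrt{m(n+s)})$ queries, and a feasible SOCP over a box can be solved exactly with $\tO(n^{3/2}\sqrt m)$ queries. Neither bound involves a condition number or a precision parameter. For exact SOCP, a gap of $\sqrt n$ remains between our bounds. In polylogarithmic dimension, for normalized data and sufficiently small inverse-polynomial error, the query complexity of SVM training is $\widetilde\Theta(\sqrt{ms})$.
\end{abstract}

\section{Introduction}

A long-standing goal of quantum optimization is a provable speedup for a standard problem with classical input and classical output. Kerenidis, Prakash and Szil\'agyi \cite{KPS} put forward the soft-margin ($\ell_1$-)SVM as a candidate. They reduce training to SOCP and apply a quantum interior-point method (IPM). Its cost depends on the condition numbers of the Newton systems and on the distance of the iterates from the cone boundary. These parameters deteriorate as the precision increases, so their evidence for a speedup is numerical and concerns a fixed, low precision. Their reason for choosing the $\ell_1$-SVM over the least-squares variant of \cite{RML} is its sparsity: the classifier is determined by its support vectors.

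This leaves two questions. Can sparsity itself give a provable speedup, free of conditioning parameters? And is high precision intrinsically expensive for quantum solvers, or only for those built on linear system solvers and tomography? We show that sparsity does give such a speedup, and that precision has a cost for every quantum algorithm.

\subsection{Our results and techniques}

One query returns one training example or one cone constraint, and queries may be made in superposition. Algorithms succeed with probability at least $2/3$ and have classical output. The problems \eqref{eq:socp} and \eqref{eq:svm} are defined in Section~\ref{sec:prelim}. The notation $\tO,\tOm$ hides factors polylogarithmic in $m$, $n$ and the displayed bound. Logarithms are binary.

Our main results are two lower bounds, in which $c_0$ is an absolute constant.

\begin{theorem}[Separability]\label{thm:sep}
Let $m,n\ge c_0$. Deciding whether $m$ labelled points in $\{-1,0,1\}^n$ are strictly linearly separable requires $\Omega(\min\{m,n\sqrt m\}/\log^6m)$ quantum queries.
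\end{theorem}

\begin{theorem}[The cost of precision]\label{thm:prec}
Let $m,n,L\ge c_0$ be integers and let $\epsilon=2^{-L}$. Finding an $\epsilon$-optimal solution requires
\[
\Omega\left(\min\left\{m,\;n\sqrt m,\;\sqrt{mnL}\right\}\big/\log^6m\right)
\]
quantum queries for each of the following problems:
\begin{enumerate}
\item The SVM \eqref{eq:svm} with $C=1$ and features in $[-1,1]$, even if it is promised to have at most $n$ support vectors and zero hinge loss at the optimum.
\item The SOCP \eqref{eq:socp}, even if all constraints are linear and all coefficients lie in $[-1,1]$.
\end{enumerate}
\end{theorem}

The optimum of such an instance is determined by $O(n)$ of its $m$ rows, and Grover search finds $n$ marked rows with $O(\sqrt{mn})$ queries. The theorems show that an exact solver cannot match this. Up to logarithms, it pays as much as for $n$ separate searches, unless reading the whole input is cheaper. When $m$ is large enough a speedup does exist.

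\begin{theorem}[Exact SOCP]\label{thm:socp}
A feasible SOCP \eqref{eq:socp} can be solved exactly with $\tO(n^{3/2}\sqrt m)$ quantum queries, in the sense that the algorithm outputs at most $n$ constraints that define the same minimum-norm optimal solution.
\end{theorem}

\begin{theorem}[Training sparse SVMs]\label{thm:svm}
Suppose that \eqref{eq:svm} has at most $s$ support vectors, where $s\ge1$ is given.
\begin{enumerate}
\item An exact optimum can be found with $\tO(s\sqrt{m(n+s)})$ quantum queries. If $C$ and the features are $B$-bit rationals, the algorithm uses $\sqrt m\cdot\operatorname{poly}(n,s,B,\log m)$ other gates.
\item If the features lie in $[-1,1]$ and $0<\epsilon<1$, an $\epsilon$-optimal solution can be found with $\tO\big(n\sqrt{ms}\,\log\frac{C+1/C}{\epsilon}\big)$ quantum queries.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:count} shows that already for $n=2$, $C=1$ and $\epsilon\le1/(4m^2)$, randomized algorithms need $\Omega(m)$ queries and quantum algorithms need $\Omega(\sqrt{ms})$, for $4\le s\le m/2$. Thus part 1 is an unconditional quadratic speedup in $m$ for exact training, and part 2 has the optimal dependence on $m$ and $s$.

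For the lower bounds, we make a linear program follow a chain of $\tOm(n)$ dependent lookups in an unsorted table. The difficulty is to show that a quantum algorithm cannot share work between the lookups. The positive-weight adversary method cannot show this. Two linear programs with different optimal values differ on one of the $O(n)$ rows that determine one of the two values, and this caps the method at $O(\sqrt{mn})$ by the certificate barrier argument \cite{SS}. We instead use a potential function on a compressed oracle \cite{Zhandry}. It credits a segment of the chain either when the segment has been traversed or when a large part of its table has been learned. The chain has an invertible state update, so one new lookup almost never connects to a segment that was computed speculatively.

For the upper bounds, we use Clarkson's reweighting method \cite{Clarkson}, but draw the random sampling thresholds only once. The working set then grows monotonically, and each round searches only for its new members. The method applies to SVMs because sparsity of the full problem bounds the number of margin errors in every subproblem.

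\subsection{Related work}

The closest work is that of Apers and Gribling \cite{AG}, who solve linear programs (LP) in time $\sqrt m\cdot\operatorname{poly}(n,\log m,\log(1/\epsilon))$ with a quantum IPM. Building on \cite{vAGGdW}, they prove a lower bound of $\Omega(\sqrt{mn})$ row queries, and leave a gap in the dependence on $n$. A cutting-plane method with Grover search as its separation oracle uses $\tO(n\sqrt m\log(1/\epsilon))$ row queries. For exact LP, Objois and Vladu \cite{OV} give a quantum version of Clarkson's algorithm with $\tO(n^3\sqrt m)$ row queries. Our results narrow the exponent of $n$ for exact LP from $[1/2,3]$ to $[1,3/2]$. At inverse-polynomial precision they do not improve the bound $\Omega(\sqrt{mn})$. The lower bounds of Childs \cite{Childs} concern evaluation and matrix-vector oracles, which are different models.

The quantum classifiers of \cite{LCW,AH} and the SOCP solver of \cite{GDM} depend polynomially on $1/\epsilon$. Classically, Clarkson-type sampling was applied to SVMs in \cite{BDW}, and our Proposition~\ref{prop:ws} is phrased in the style of violator spaces \cite{GMRS}. Bounding margin errors by the sum of the multipliers, and penalizing only the largest losses, are ideas familiar from the $\nu$-SVM \cite{SSWB}.

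Compressed oracles were used to prove sequentiality of hash chains in \cite{CFHL}, and commutator estimates for them appear in \cite{DFMS}. In our setting each link of the chain costs a full search, and one query acts on all cells of a table at once. Simulating circuits by linear programs goes back to \cite{DLR}. Our passage from a long output to a single bit follows \cite{CDNT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Second-order cone programming}

Let $\mathcal L^k=\{(x_0;\widetilde{\vec x})\in\R^k:\norm{\widetilde{\vec x}}\le x_0\}$. We consider SOCPs in inequality form, with $m$ cones and $n$ variables:
\begin{equation}\label{eq:socp}
\max\ \vec b^\top\vec y\quad\text{s.t.}\quad \vec y\in[-1,1]^n,\qquad \vec c_i-A_i^\top\vec y\in\mathcal L^{n_i}\quad(i\in[m]).
\end{equation}
The vector $\vec b$ and the box are known. The case $n_1=\dots=n_m=1$ is LP. A solution is \emph{$\epsilon$-optimal} if it is feasible and its value is within $\epsilon$ of the optimum.

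\subsection{Support-vector machines}

Given examples $(\vec x_i,y_i)\in\R^n\times\{\pm1\}$ and $C>0$, let $\xi_i(\vec w,b)=\max\{0,1-y_i(\vec w^\top\vec x_i+b)\}$. The soft-margin SVM is
\begin{equation}\label{eq:svm}
\min_{\vec w,b}f_{[m]}(\vec w,b),\qquad\text{where}\quad f_S(\vec w,b)=\tfrac12\norm{\vec w}^2+C\sum_{i\in S}\xi_i(\vec w,b).
\end{equation}
We write $f=f_{[m]}$, $\OPT_S=\min f_S$ and $\OPT=\min f$. The dual problem maximizes $\sum_i\alpha_i-\frac12\norm{\sum_i\alpha_iy_i\vec x_i}^2$ subject to $0\le\alpha_i\le C$ and $\sum_i\alpha_iy_i=0$. The instance has \emph{at most $s$ support vectors} if some optimal dual solution has at most $s$ nonzero entries.

The function $\min_bf_S(\vec w,b)$ is $1$-strongly convex. Hence the optimal $\vec w$ is unique, and the weight vector of any $\epsilon$-optimal solution lies within $\sqrt{2\epsilon}$ of it.

\subsection{Quantum queries and standard tools}

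A query maps $\ket i\ket z$ to $\ket i\ket{z\oplus\mathrm{row}_i}$, where $\mathrm{row}_i$ is the binary description of $(\vec x_i,y_i)$ or of $(A_i,\vec c_i)$. It can be implemented by storing the input in QRAM.

\begin{fact}[\cite{BBHT,DHHM}]\label{fact:search}
Suppose that an unknown number $z$ of indices in $[m]$ satisfy a predicate. Given $z_0$, one can list them all, or report that $z>z_0$, with $\tO(\sqrt{m(1+\min\{z,z_0\})})$ evaluations of the predicate. The $z$ largest of $m$ numbers can be found with $O(\sqrt{mz})$ queries. In both cases the error probability can be reduced to $\eta$ at an overhead of $O(\log(1/\eta))$.
\end{fact}

\begin{fact}[\cite{BR}]\label{fact:br}
Let $t\ge4$ be even and let $Z$ be a sum of $t$-wise independent variables in $[0,1]$. For $A>0$, we have $\Pr[|Z-\E Z|\ge A]\le8\big((t\,\E Z+t^2)/A^2\big)^{t/2}$.
\end{fact}

\begin{fact}[Center of gravity method, {\cite[Theorem 2.1]{Bubeck}}]\label{fact:cog}
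A continuous convex function with values in $[-F,F]$ on a convex body in $\R^d$ can be minimized to error $\epsilon\le F$ with $O(d\log(2F/\epsilon))$ evaluations of its value and a subgradient.
\end{fact}

\section{A quantum working-set method}

Suppose that each $S\subseteq[m]$ determines a set $V(S)\subseteq[m]\setminus S$ of \emph{violators}, and that membership of $i$ in $V(S)$ can be decided from row $i$ and the rows in $S$. The goal is to find $S$ with $V(S)=\emptyset$. We assume that, for known integers $k,g\ge1$:
\begin{enumerate}
\item[(A1)] Some set $W$ of size at most $k$ meets every nonempty $V(S)$.
\item[(A2)] The map $V$ takes at most $2^g$ distinct values.
\end{enumerate}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Let $h=\lceil\log m\rceil$ and $T=kh+1$, and let $t$ be the least even integer that is at least $gT+10$.
\begin{enumerate}
\item Choose $t$-wise independent uniform thresholds $U_1,\dots,U_m\in\{1,\dots,2^h\}$, represented by a random polynomial of degree less than $t$ over $\mathbb F_{2^h}$. Set $S_0=\emptyset$.
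\item For $j=1,\dots,T$:
\begin{enumerate}
\item Define $\nu_i=|\{1\le j'<j:i\in V(S_{j'})\}|$ and $S_j=\{i:U_i\le2^{\nu_i}\}$.
\item List $S_j\setminus S_{j-1}$ by quantum search and read these rows. Abort if $|S_j|>26t$.
\item Search for an element of $V(S_j)$. If there is none, output $S_j$.
\end{enumerate}
\end{enumerate}
\hrule\medskip

The counts $\nu_i$ are not stored. They are recomputed from row $i$ inside each search, so every search predicate costs $O(1)$ queries.

\begin{proposition}\label{prop:ws}
Under (A1) and (A2), Algorithm 1 outputs $S$ with $V(S)=\emptyset$ with probability at least $2/3$, using $\tO(k\sqrt{gm})$ queries.
\end{proposition}

\begin{proof}
We boost the searches so that they all succeed with probability $0.99$, and analyze the algorithm with exact searches. An index that has been a violator $h$ times lies in all later working sets, so it is never a violator again. By (A1), at most $kh$ rounds have $V(S_j)\neq\emptyset$.

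To bound the probability of aborting, fix a sequence $V_1,\dots,V_{j-1}$ of values of $V$ with $j\le T$, whose counts $\nu_i$ are all at most $h$. Let
\[
Y=|\{i:\nu_i\ge1,\ U_i\le2^{\nu_i-1}\}|,\qquad Z=|\{i:U_i\le2^{\nu_i}\}|.
\]
Then $\E Z\le2\,\E Y+1$. If the algorithm produces this sequence then $Y=0$, because each index was outside the working set when it was last a violator. If it then aborts in round $j$, we also have $Z>26t$.

If $\E Y\ge8t$, Fact~\ref{fact:br} gives $\Pr[Y=0]\le8(9/64)^{t/2}\le8\cdot2^{-t}$. Otherwise $\E Z\le17t$, and $\Pr[Z>26t]\le8(18/81)^{t/2}\le8\cdot2^{-t}$. By (A2) there are at most $2^{gT}$ sequences, so the algorithm aborts with probability at most $2^{-7}$.

The working sets are nested, so $O(t)$ indices are listed in total. By Fact~\ref{fact:search} and the Cauchy--Schwarz inequality, the number of queries is $\tO(\sqrt{mT(T+t)})=\tO(k\sqrt{gm})$.
\end{proof}

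\begin{proof}[Proof of Theorem~\ref{thm:socp}]
Order points by preferring a larger objective value, and then a smaller norm. Let $\vec y_S$ be the unique best point of the box that satisfies the constraints in $S$, and let $V(S)$ be the set of constraints that it violates.

The points of the box that are strictly better than $\vec y_S$ form a convex set, and none of them satisfies all constraints in $S$. These constraints have the common point $\vec y_S$. By Helly's theorem, at most $n$ of them already exclude every better point. Thus $\vec y_S=\vec y_{S'}$ for some $S'\subseteq S$ with $|S'|\le n$. This proves (A2) with $g=O(n\log m)$.

Let $W$ be such a subset for $S=[m]$. If $V(S)\cap W=\emptyset$, then $\vec y_S$ is feasible for $W$ and is at least as good as $\vec y_{[m]}=\vec y_W$. Hence $\vec y_S=\vec y_{[m]}$ and $V(S)=\emptyset$, which proves (A1) with $k=n$. We apply Proposition~\ref{prop:ws}, and reduce its output to at most $n$ constraints without further queries.
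\end{proof}

\section{Technical results}

In this section we prove a lower bound for following a chain of lookups, and deduce Theorem~\ref{thm:sep}.

\subsection{Chains of lookups}

Let $K=2^\lambda\ge32$, $p=6\lambda$, $N=\lfloor K/p\rfloor$ and $d=Np$, so that $K/2\le d\le K$. Let $\Sigma=\{0,1\}^\lambda$ and let $P\ge K^2$ be an integer.

A \emph{table} has $dK$ \emph{cells} $(j,a)$, with \emph{layer} $j\in[d]$ and \emph{key} $a\in\Sigma$. Each cell has a \emph{position} in $[P]$ and a \emph{value} $v_{j,a}\in\Sigma^{p-1}$. All positions and values are independent and uniform. The values define a \emph{run} through states $\sigma_0,\dots,\sigma_d\in\Sigma^p$, where $\sigma_0=0$ and
\begin{equation}\label{eq:update}
\sigma_{j-1}=(a,u)\in\Sigma\times\Sigma^{p-1}\quad\Longrightarrow\quad\sigma_j=(u\oplus v_{j,a},\,a).
\end{equation}
We say that the run \emph{visits} the cell $(j,a)$ in this step.

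In the \emph{chain problem} there are $q$ independent tables. A query names a table and a position $i$. Its answer has one field for each cell of that table. The field contains $(1,\text{value})$ if the cell has position $i$, and zeros otherwise. The task is to output, for every table, the $d$ values visited by its run.

\begin{proposition}\label{prop:chain}
A quantum algorithm that solves the chain problem with probability at least $1/2$ makes $\Omega(qK\sqrt P/\log^2(qP))$ queries.
\end{proposition}

Divide the layers into $N$ consecutive \emph{blocks} of $p$ layers. A \emph{database} $D$ assigns a position and a value to some of the cells. Its run follows \eqref{eq:update} until it finishes or visits an unassigned cell, called its \emph{frontier}. Let $n_b(D)$ be the number of assigned cells in block $b$, and call $b$ \emph{light} if $n_b(D)<K/2$. Let $\chi_b(D)=1$ if the run of $D$ completes block $b$, and $\chi_b(D)=0$ otherwise.

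Suppose that the frontier $c$ of $D$ lies in block $b_0$. Call a value $v$ \emph{long} if, after $v$ is assigned to $c$, the run completes a light block $b>b_0$. Call it \emph{short} otherwise.

\begin{lemma}\label{lem:long}
For every database with a frontier, the fraction of long values is at most $K^{-4}$.
\end{lemma}

\begin{proof}
Fix a light block $b>b_0$. The $l$-th key visited in $b$ is the $l$-th symbol of the state on entering $b$, XORed with a function of the previous $l-1$ keys. Hence the $p$ visited keys determine the entry state. Each layer of $b$ has fewer than $K/2$ assigned cells, so at most $(K/2)^p$ entry states lead through $b$.

Distinct values at $c$ give distinct next states, and each update \eqref{eq:update} is injective where it is defined. Distinct values that reach $b$ therefore enter it in distinct states. The fraction of values that complete $b$ is at most $(K/2)^p/K^{p-1}=K^{-5}$. There are at most $K$ blocks.
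\end{proof}

\subsection{The potential function}

We use the compressed representation of \cite{Zhandry}. Give each cell a register with basis $\{\bot\}\cup([P]\times\Sigma^{p-1})$. Initialize it to $\ket+$, the uniform superposition over $[P]\times\Sigma^{p-1}$, and answer queries from these registers. With all measurements deferred, the algorithm and the cells are in a pure state $\psi$. Put
\[
e=\ket\bot-\ket+,\qquad F=I-ee^*.
\]
The unitary $F$ exchanges $\ket\bot$ and $\ket+$. Let $\widetilde\psi$ be the result of applying $F$ to every cell of $\psi$. Basis states of the cell registers are databases. Initially $\widetilde\psi$ has the empty database. At all times $\widetilde\psi$ has no $\ket+$ component in any cell, because $\psi$ has no $\ket\bot$ component.

Our potential is the diagonal observable
\begin{equation}\label{eq:pot}
\Psi(D)=\sum_b\max\left\{\chi_b(D),\frac{2n_b(D)}K\right\},
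\end{equation}
where $b$ ranges over the blocks of all $q$ tables. Write $\langle\Psi\rangle=\langle\widetilde\psi,\Psi\widetilde\psi\rangle$. This quantity starts at $0$ and changes only during queries.

\begin{lemma}\label{lem:final}
If the algorithm succeeds with probability at least $1/2$, then at the end $\langle\Psi\rangle\ge qN/4$.
\end{lemma}

\begin{proof}
Fix a table. Through \eqref{eq:update}, the $d$ output values specify $d$ cells. Let $\Pi$ be the projector, controlled on the output register, onto these cells holding these values. Then $\norm{\Pi\psi}\ge1/\sqrt2$.

For each fixed output, $\Pi$ is a product of $d$ one-cell projectors $\Pi_c$, and
\[
\norm{[F,\Pi_c]}\le2\norm e\,\norm{\Pi_ce}=2\sqrt2\,K^{-(p-1)/2}.
\]
Therefore $\norm{\Pi\widetilde\psi}\ge1/\sqrt2-2\sqrt2\,dK^{-(p-1)/2}\ge1/2$. On the range of $\Pi$, all $N$ blocks of the table are completed. Summing over the tables proves the claim.
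\end{proof}

\subsection{A single query}

\begin{lemma}\label{lem:speed}
One query changes $\langle\Psi\rangle$ by $O(\log(qP)/\sqrt P)$.
\end{lemma}

\begin{proof}
Use the Hadamard basis for the answer register. For a basis state of the algorithm that queries position $i$, the query acts as $\exp(\mathrm i\sum_ch_c)$. The sum is over the cells of the queried table. The operator $h_c$ is diagonal on cell $c$, has entries in $\{0,\pi\}$, and vanishes unless $c$ has position $i$. Interpolate the query by $\exp(\mathrm i\tau\sum_ch_c)$ for $0\le\tau\le1$. It suffices to bound the derivative of $\langle\Psi\rangle$ in $\tau$.

Let $u=h_c\ket+$ and $\eta=\langle+|h_c|+\rangle$. Then
\[
Fh_cF=h_c+X_c,\qquad X_c=eu^*+ue^*+\eta\,ee^*,\qquad\norm u\le\frac\pi{\sqrt P},\quad0\le\eta\le\frac\pi P.
\]
Since $h_c$ commutes with $\Psi$, the derivative has absolute value $|\sum_c\langle\widetilde\psi,[X_c,\Psi]\widetilde\psi\rangle|$.

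A \emph{fiber} consists of a basis state of the algorithm, a cell $c$ of the queried table, and a database $D$ in which $c$ is unassigned. It contains the basis states obtained by varying the content of $c$. Let $z$ denote the restriction of $\widetilde\psi$ to the fiber. We bound the contribution of each fiber and then add them up.

Let $c$ lie in block $b_0$, and let $D'$ extend $D$ by giving $c$ the value $v$ and any position. By \eqref{eq:pot},
\[
\Psi(D')-\Psi(D)=\varphi_0+\varphi_1(v),\qquad
\varphi_1(v)=\sum_b\big(\chi_b(D')-\chi_b(D)\big)\max\Big\{0,1-\frac{2n_b(D')}K\Big\},
\]
where $\varphi_0\in[0,2/K]$ accounts for the increase of $n_{b_0}$ and does not depend on $v$. We regard $\varphi_0$ and $\varphi_1$ as diagonal operators on the fiber that vanish on $\ket\bot$.

\medskip\noindent\emph{The terms $\varphi_0$.}
We have $X_c\ket\bot=u+\eta\ket\bot-\eta\ket+$, and $z$ is orthogonal to $\ket+$. Let $\Lambda_c$ be the projector onto $c$ being in the queried table and having the queried position. Since $u=\Lambda_cu$,
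\[
|\langle z,[X_c,\varphi_0]z\rangle|\le\frac4K\,|\langle\bot|z\rangle|\,|\langle u,z\rangle|\le\frac{4\pi}{K\sqrt P}\norm z\,\norm{\Lambda_cz}.
\]
Each basis state lies in $dK\le K^2$ fibers. By the Cauchy--Schwarz inequality, these terms add up to at most
\[
\frac{4\pi}{\sqrt P}\Big(\sum_c\norm{\Lambda_c\widetilde\psi}^2\Big)^{1/2}.
\]
On states orthogonal to $\ket\bot$ we have $\Lambda_cF=\Lambda_c(I-|+\rangle\langle+|)$, and $\norm{\Lambda_c\ket+}=P^{-1/2}$ for cells of the queried table. It follows that
\[
\sum_c\norm{\Lambda_c\widetilde\psi}^2\le2\sum_c\norm{\Lambda_c\psi}^2+\frac{2dK}P.
\]
Call the number of cells at a given position of a given table its \emph{load}. The sum on the right is at most the expected maximum load, since measuring the cells of $\psi$ always gives the input distribution. As $dK\le P$, each load is at least $R$ with probability at most $1/R!$. The expected maximum is thus $O(\log(qP))$, and the terms $\varphi_0$ contribute $O(\sqrt{\log(qP)/P})$.

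\medskip\noindent\emph{The terms $\varphi_1$.}
These vanish unless $c$ is the frontier of $D$ in its table. Call such a fiber \emph{active}, and call it \emph{critical} if in addition $n_{b_0}(D)+1<K/2$. On an active fiber, let $\Gamma$ project onto $\ket\bot$ and the contents with short values. Then $\Gamma$ commutes with $\varphi_1$, and
\[
\norm{\varphi_1}\le N,\qquad\norm{\varphi_1\Gamma}\le1,\qquad\varphi_1\Gamma=0\ \text{ unless the fiber is critical}.
\]
Whether a value is long does not depend on the position. Hence Lemma~\ref{lem:long} gives $\norm{(I-\Gamma)e}\le K^{-2}$ and $\norm{(I-\Gamma)u}\le\pi K^{-2}/\sqrt P$. Consequently
\[
\norm{X_c}=O(P^{-1/2}),\qquad\norm{X_c-\Gamma X_c\Gamma}=O(K^{-2}P^{-1/2}),
\]
and so
\begin{equation}\label{eq:phi1}
|\langle z,[X_c,\varphi_1]z\rangle|\le O(P^{-1/2})\left(\mathbf 1[\text{critical}]\,\norm{\Gamma z}^2+\frac N{K^2}\norm z^2\right).
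\end{equation}

Consider a basis state with database $D''$. If it lies in an active fiber, then the run of $D''$ visits the cell $c$ of that fiber, and $c$ determines the fiber. So it lies in at most $d$ active fibers.

Now suppose that it lies in the range of $\Gamma$ in a critical fiber. Then $b_0$ is either the block in which the run of $D''$ stops, or the last light block that this run completes. The run visits at most $2p$ cells in these two blocks, so this happens for at most $2p$ fibers.

The sum of \eqref{eq:phi1} over all fibers is therefore $O(P^{-1/2})(2p+dN/K^2)=O(p/\sqrt P)$. Since $p\le3\log P$, the lemma follows.
\end{proof}

Lemmas~\ref{lem:final} and~\ref{lem:speed}, together with $N\ge K/(2p)$, prove Proposition~\ref{prop:chain}.

\subsection{Encoding the chain by linear constraints}\label{sec:encode}

The run of one table is computed by an acyclic circuit. It has a source gate with constant output $0$. For each layer $j$ it has a lookup gate $a\mapsto v_{j,a}$ and $(p-1)\lambda$ binary XOR gates. A \emph{configuration} of a gate is a line of its truth table. The source has one configuration, and the configurations of the lookup gates are the cells.

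Introduce a weight $\mu_i\ge0$ for each configuration $i$, and impose the following homogeneous equations.
\begin{enumerate}
\item For each gate other than the source, its total weight equals the weight of the source.
\item For each input bit of a gate, the weight of the configurations in which this bit is $1$ equals the weight of the configurations of the feeding gate in which the corresponding output bit is $1$.
\end{enumerate}
Write the system as $\sum_i\mu_i\vec a_i=0$ with $\vec a_i\in\{-1,0,1\}^{n_0}$. We have $d(p-1)\lambda\le n_0=O(K\lambda^2)$, and there are $G\le n_0+1$ gates. The vector of a cell depends only on its layer, key and value. The other $O(n_0)$ vectors are \emph{fixed}, meaning that they do not depend on the table.

\begin{lemma}\label{lem:circuit}
The only solution with $\mu\ge0$ and $\sum_i\mu_i=1$ gives weight $1/G$ to each configuration used in the evaluation of the circuit.
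\end{lemma}

\begin{proof}
This vector is a solution. In any solution, every gate has total weight $1/G$. We proceed in topological order. Suppose that the earlier gates have all their weight on the correct configurations. The second group of equations then forces every configuration of positive weight at the next gate to have the correct input bits. There is only one such configuration.
\end{proof}

We turn these vectors into a list of rows. For each position we reserve $R$ slots. They hold the vectors of the cells at that position in lexicographic order, followed by copies of the source vector. We then append the fixed vectors. A query to the list can be simulated by two chain queries. If $qP\le m$, then for a suitable $R=\Theta(\log m)$ no position overflows, with probability at least $0.99$. In that event the list contains all the vectors $\vec a_i$ and no others.

The \emph{mirrored data set} of a list $(\vec z_i)$ consists of the examples $(\vec z_i,+1)$ and $(-\vec z_i,-1)$. We can always pad an instance to given $m$ and $n$ by repeating fixed rows and adding zero coordinates.

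\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\ell=\log m$ and let $c_1$ be a large constant, with $c_0$ large in terms of $c_1$. Take $q=1$ and $P=\lfloor m/(4R)\rfloor$. Let $K$ be the largest power of two with $c_1K\lambda^2\le\min\{n,\sqrt{m/\ell}\}$. Then $K\ge32$ and $P\ge K^2$.

Let $\vec v$ be the bit string of all values on the run. For a known mask $\vec r$ of the same length, extend the circuit by one binary gate per bit of $\vec v$, so that its last gate outputs $\vec r\cdot\vec v\bmod2$. Lemma~\ref{lem:circuit} holds for this circuit with the same proof, and the dimension remains $O(K\lambda^2)$. Delete the configurations of the last gate that have output $1$. The origin now lies in the convex hull of the remaining vectors if and only if $\vec r\cdot\vec v=0$. Hence the mirrored data set is strictly separable if and only if $\vec r\cdot\vec v=1$. It has at most $m$ examples and dimension at most $n$.

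Suppose that separability can be decided with $Q$ queries, and reduce the error to $1/100$ by repetition. On the uniform superposition over $\vec r$, run this algorithm coherently, apply a sign according to its answer, and run it backwards. If there is no overflow, the resulting state has inner product at least $0.98$ with the normalized state $\sum_{\vec r}(-1)^{\vec r\cdot\vec v}\ket{\vec r}\ket0$. A Hadamard transform then yields $\vec v$ with probability at least $0.96$.

This solves the chain problem with $O(Q)$ queries and probability above $1/2$. By Proposition~\ref{prop:chain}, $Q=\Omega(K\sqrt P/\ell^2)=\Omega(\min\{m,n\sqrt m\}/\ell^5)$.
\end{proof}

\section{Quantum Support-Vector Machines}

\subsection{Training with few support vectors}

\begin{lemma}\label{lem:sparse}
Suppose that \eqref{eq:svm} has at most $s$ support vectors.
\begin{enumerate}
\item For every $S\subseteq[m]$, at most $2s$ examples in $S$ have positive loss at a minimizer of $f_S$.
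\item There is a set $W$ with $|W|\le s+2$ such that $f_W$ and $f$ have the same minimum value and the same minimizers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha^*$ be an optimal dual solution whose support $W_0$ has size at most $s$. Then $\OPT\le\sum_i\alpha_i^*\le Cs$. Let $(\vec w,b)$ and $\alpha$ be primal and dual optimal solutions for $S$. Complementary slackness gives $\alpha_i=C$ whenever $i\in S$ and $\xi_i>0$. It also gives
\[
\sum_{i\in S}\alpha_i=\norm{\vec w}^2+C\sum_{i\in S}\xi_i\le2\,\OPT_S\le2\,\OPT\le2Cs.
\]
This proves part 1.

Since $\alpha^*$ is dual feasible for $W_0$, we have $\OPT_{W_0}=\OPT$. The sets of minimizers of $f$ and $f_{W_0}$ are therefore $\{\vec w^*\}\times I$ and $\{\vec w^*\}\times I_0$, for closed intervals $I\subseteq I_0$. Suppose that $I_0$ extends past the right endpoint $b_+$ of $I$. Then $(f-f_{W_0})(\vec w^*,b)$ vanishes on $I$ and is positive just to the right of $b_+$. By convexity, some example has zero loss on $I$ and positive loss for all $b>b_+$. Add it to $W_0$, and treat the left endpoint in the same way. The resulting set is $W$.
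\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
For part 1, fix a deterministic solver that returns a minimizer $(\vec w_S,b_S)$ of $f_S$. Let $V(S)$ be the set of examples outside $S$ with positive loss at this point.

If $V(S)\cap W=\emptyset$, then $f_W(\vec w_S,b_S)\le f_S(\vec w_S,b_S)\le\OPT$. By Lemma~\ref{lem:sparse} the point minimizes $f$, and $f=f_W$ there. No example outside $W$ has positive loss, so $V(S)=\emptyset$. This proves (A1) with $k=s+2$. It also shows that $(\vec w_S,b_S)$ is optimal whenever $V(S)=\emptyset$.

As $(\vec w,b)$ varies, the set of all examples with positive loss is determined by a face of an arrangement of $m$ hyperplanes in $\R^{n+1}$. It therefore takes $2^{O(n\log m)}$ values. The set $V(S)$ is obtained from one of these by removing at most $2s$ elements. This proves (A2) with $g=O((n+s)\log m)$, and Proposition~\ref{prop:ws} gives the query bound.

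Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. Each subproblem and each search predicate thus costs $\operatorname{poly}(n,s,B,\log m)$ gates, which gives the gate bound.

For part 2, let $\widehat f=\max_{|S|\le s+2}f_S$. This function is convex and satisfies $f_W\le\widehat f\le f$, so its minimum is $\OPT$. Its value and a subgradient are determined by the $s+2$ largest losses, which can be found with $\tO(\sqrt{ms})$ queries.

We have $\norm{\vec w^*}^2\le2Cm$, and some optimal $b$ satisfies $|b|\le1+\sqrt n\norm{\vec w^*}$. On a box containing this region, $f$, $f_W$ and $\widehat f$ are bounded by $M$ and are $M$-Lipschitz, for some $M=\operatorname{poly}(m,n,C+1)$. By Fact~\ref{fact:cog}, $O(n\log(2M/\epsilon'))$ evaluations give a point $(\vec w,b)$ with $f_W(\vec w,b)\le\widehat f(\vec w,b)\le\OPT+\epsilon'$.

Strong convexity gives $\norm{\vec w-\vec w^*}\le\sqrt{2\epsilon'}$, and hence $f_W(\vec w^*,b)\le\OPT+\epsilon'+M\sqrt{2\epsilon'}$. The slopes of $f_W(\vec w^*,\cdot)$ are integer multiples of $C$, so $b$ lies within $(\epsilon'+M\sqrt{2\epsilon'})/C$ of $I$. Taking $1/\epsilon'$ to be a sufficiently large polynomial in $M$, $1+1/C$ and $1/\epsilon$ gives $f(\vec w,b)\le\OPT+\epsilon$.
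\end{proof}

\begin{proposition}\label{prop:count}
Let $m$ be even, $4\le s\le m/2$, $n=2$, $C=1$ and $\epsilon\le1/(4m^2)$. Finding an $\epsilon$-optimal solution of an SVM with features in $[-1,1]$ and at most $s$ support vectors requires $\Omega(\sqrt{ms})$ quantum queries, and $\Omega(m)$ randomized queries.
\end{proposition}

\begin{proof}
Take the mirrored data set of $m/2$ vectors, of which $z\le\lfloor s/2\rfloor-1$ equal $(0,1/m)$ and the rest equal $(1,0)$. An optimum is $\vec w^*=(1,2z/m)$, $b=0$. Its multipliers are $1$ on the $2z$ examples of the first kind and $1/2$ on one mirrored pair of the second kind. Since $\sqrt{2\epsilon}<1/m$, an $\epsilon$-optimal solution determines $z$. Distinguishing $z$ from $z-1$ takes $\Omega(\sqrt{mz})$ quantum queries for $1\le z\le m/4$ \cite{NW}. Distinguishing $0$ from $1$ takes $\Omega(m)$ randomized queries.
\end{proof}

\subsection{Reducing the chain problem to SVM}

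\begin{proof}[Proof of Theorem~\ref{thm:prec}]
\emph{Parameters.} Let $\ell$ and $c_1$ be as in the proof of Theorem~\ref{thm:sep}, and put
\[
L'=\min\{n,L,\lfloor\sqrt{m/\ell}\rfloor\},\qquad n'=\min\{n,\lfloor m/(\ell L')\rfloor\}.
\]
Then $L'\le n'$, $n'L'\le m/\ell$ and $n'L'=\Omega(\min\{m/\ell,n^2,nL\})$. Let $K$ be the largest power of two with $c_1K\lambda^3\le L'$. We use the circuit of Section~\ref{sec:encode} without the parity gates, so $n_0\log n_0=O(L'/c_1)$. Set
\[
q=\lfloor n'/(2n_0+4)\rfloor,\qquad P=\lfloor m/(4qR)\rfloor.
\]
For large $c_1$ and $c_0$ we have $K\ge32$ and $1\le q\le n'/K$, and hence $P=\Omega(L'K)$ and $P\ge K^2$. We give each table its own $n_0+1$ coordinates. The total dimension is at most $n$, and even after mirroring the number of rows is $2q(RP+O(n_0))\le m$.

\medskip\noindent\emph{Writing the run into the objective.} Consider one table. Give the cell $(j,a)$ the cost $\gamma_i=2^{-j(p-1)\lambda}v_{j,a}\in[0,1)$, reading the value as an integer. Give all other configurations cost $0$. Let $\theta\in[0,1)$ be the number whose binary expansion lists the values on the run. It is a multiple of $2^{-n_0}$. By Lemma~\ref{lem:circuit} and LP duality,
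\begin{equation}\label{eq:dual}
\max\{t:\ t+\vec a_i^\top\vec y\le\gamma_i\text{ for all }i\}=\theta/G.
\end{equation}
Some optimal solution is obtained by setting some variables to zero and solving a nonsingular subsystem for the others. By Cramer's rule it satisfies $\norm{\vec y^*}\le H:=(n_0+2)!$.

Let $\delta$ be the largest power of two not exceeding $2^{-n_0}/(4GH^2)$, and let $\Delta=\delta2^{-n_0}/G$. The possible values of $\delta\theta/G$ are at least $\Delta$ apart, and $\delta^2H^2\le\Delta/4$. Since $\log(1/\Delta)=O(n_0\log n_0)$, a large $c_1$ ensures that $\epsilon\le\Delta^2/200$.

\medskip\noindent\emph{The linear program.} For each table, impose $t+\vec a_i^\top\vec y\le\delta\gamma_i$ on its own variables $(t,\vec y)$, and maximize the sum of the $q$ variables $t$. The optimal point $(\delta\theta/G,\delta\vec y^*)$ of each table lies in the box. In an $\epsilon$-optimal solution, each $t$ lies in $[\delta\theta/G-\epsilon,\ \delta\theta/G]$. The solution therefore determines every run.

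\medskip\noindent\emph{The SVM.} For each table let $\vec z_i=(\vec a_i;\,\tfrac34+\delta\gamma_i)$ in its own coordinates, and take the mirrored data set of all these vectors. The features lie in $[-1,1]$.

For one table, let $\vec z^*=\sum_i\mu_i\vec z_i$ be the point of minimum norm in the convex hull of its vectors. By Carath\'eodory's theorem we may assume that $\mu$ has at most $n_0+2$ nonzero entries. Put $\varrho=\norm{\vec z^*}\ge3/4$ and $\zeta=\frac34+\delta\theta/G\le1$. Lemma~\ref{lem:circuit} shows that $(0;\zeta)$ lies in the convex hull. By \eqref{eq:dual}, $\vec z_i^\top(-\delta\vec y^*;1)\ge\zeta$ for all $i$. Hence
\begin{equation}\label{eq:rho}
\zeta\ \ge\ \varrho\ \ge\ \frac\zeta{\sqrt{1+\delta^2H^2}}\ \ge\ \zeta-\frac\Delta8.
\end{equation}

We have $\vec z_i^\top\vec z^*\ge\varrho^2$, with equality when $\mu_i>0$. Let $\vec w^*$ equal $\vec z^*/\varrho^2$ on the coordinates of each table, and let $b=0$. Give both examples derived from $\vec z_i$ the multiplier $\mu_i/(2\varrho^2)\le8/9$. These choices satisfy the optimality conditions of \eqref{eq:svm} for $C=1$. The hinge loss is zero, and there are at most $2q(n_0+2)\le n$ support vectors.

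The weight vector of an $\epsilon$-optimal solution lies within $\Delta/10$ of $\vec w^*$. On the coordinates of one table, $\vec w^*$ has norm $1/\varrho\ge1$, so the solution determines $\varrho$ to within $\Delta/5$. By \eqref{eq:rho} it determines $\zeta$ with error less than $\Delta/2$. It therefore determines every run.

\medskip\noindent\emph{The query count.} In both cases, a solver with $Q$ queries solves the chain problem with $2Q$ queries and probability at least $0.99\cdot\frac23>\frac12$. We have $K=\Omega(L'/\ell^3)$ and $q=\Omega(n'/(K\ell^2))$. Proposition~\ref{prop:chain} gives
\[
Q=\Omega\left(\frac{qK\sqrt P}{\ell^2}\right)=\Omega\left(\frac{K\sqrt{qm}}{\ell^{5/2}}\right)=\Omega\left(\frac{\sqrt{mn'L'}}{\ell^5}\right).
\]
The lower bound on $n'L'$ completes the proof.
\end{proof}

Two gaps remain. For exact LP and SOCP, and for exact SVM training with $O(n)$ support vectors, we have not determined the exponent of $n$ within $[1,3/2]$. At inverse-polynomial precision, our results do not decide whether $\tO(\sqrt{mn})$ queries suffice for LP. In particular, they neither confirm nor contradict the fixed-precision experiments of \cite{KPS}.

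\end{document}
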